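\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{thm}{\sc Theorem}[section]
\newtheorem{cor}{\sc Corollary}[section]
\newtheorem{assum}{\sc Assumption}[section]
\newtheorem{lem}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\mathcal{H}^2}
\newcommand{\ii}{\mathrm{i}}
\title{A Short Proof of the Null Distribution of the\\ Likelihood Ratio Test for Poisson Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Poisson directed acyclic graphs model directional relations among counts. Chen, Liu and Wang proposed a constrained likelihood ratio test for a set of links in such a graph, and stated that its null distribution is asymptotically degenerate, chi-square or normal, according to the number of testable links. In this article we give a short proof of these three limits. It uses no bracketing entropy, no multivariate Berry--Esseen bound and no expansion of the maximum likelihood estimator. The printed statement needs a correction, since it fails on a graph with two nodes. We prove it after adding conditions on which the original argument already relies, as a special case of a theorem that allows more nodes than observations.

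\textbf{Keywords:} Poisson directed acyclic graph, Constrained likelihood ratio test, Wilks phenomenon, Convex duality.
\end{abstract}

\section{Introduction}
A likelihood ratio test for links in a directed acyclic graph (DAG) has to maximize over an unknown graph subject to acyclicity. For Gaussian data, \citet{li20} constructed such a test from the truncated $\ell_1$ function of \citet{shen12} and the acyclicity constraints of \citet{yuan19}. \citet{li23} treated unspecified interventions, and pointed out that hypothesized links which jointly close a cycle change the null distribution. \citet{clw}, hereafter CLW, carried the test over to Poisson graphs. Their main result, Theorem 3.1, gives its limiting null distribution.

The argument of CLW, the only one we know of, has two stages. The first excludes incorrect graphs through bracketing entropy and the inequality of \citet{wong95}. The second treats the correct graph through third-order tensor expansions, a fixed point argument for the estimator and the Berry--Esseen bound of \citet{gotze91}. General Wilks theorems in growing dimension, such as those of \citet{portnoy88} and \citet{spok12}, also begin by locating the estimator.

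In this work we keep the two stages and replace the argument in each.
\begin{enumerate}
\item If an incorrect graph fits well, then a suitable likelihood ratio is large on average over a small cube. Markov's inequality and a Gaussian integral show that this is unlikely.
\item On the correct graph, each maximized log-likelihood lies between two explicit functions of a weighted least squares fit, and these functions agree to third order. What remains is a quadratic form in Poisson residuals. One differential equation for its characteristic function gives both the chi-square and the normal limit.
\end{enumerate}
The tools have a history. Averaging a fractional power of the likelihood over a perturbation is a PAC-Bayesian device \citep{zhang06,ac11}; \citet{clm24} apply such smoothing to an auxiliary process in logistic regression. Our design assumption is a small-ball condition in the sense of \citet{mend15}. \citet{cpz26} study likelihood ratios of generalized linear models through convex conjugates. The differential equation follows the method of \citet{tikh80}, with the Poisson identity of \citet{chen75}. Beyond textbook facts, the proof quotes only the Poincar\'e inequality for Poisson variables.

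Theorem 3.1 of CLW cannot be proved exactly as printed, because it is false (Remark \ref{rem:false}). We obtain all three of its conclusions under corrected hypotheses, and Section \ref{sec:compare} lists every change.

Section 2 fixes the model. Section 3 states the theorem and compares it with the original, and Section 4 concludes. The proofs are in the Appendix.

\section{Poisson Directed Acyclic Graph}
Let $p\ge2$, and let $\beta=(\beta_{ij})$, $0\le i\le p$, $1\le j\le p$, have $\beta_{jj}=0$. The \emph{support} of $\beta$ is the set of links $(i,j)$, $i\ge1$, with $\beta_{ij}\ne0$. When the support is acyclic, $\beta$ defines the probability function
\[
f_\beta(x)=\prod_{j=1}^p e^{-\lambda_j}\frac{\lambda_j^{x_j}}{x_j!},\qquad \log\lambda_j=z\beta_{\cdot j},\qquad z=(1,x_1-\E X_1,\dots,x_p-\E X_p).
\]
Here $P$ and $\E$ refer to the true parameter $\beta^0$, whose support is $E^0$. Centering the covariates only reparametrizes the intercepts, which are never constrained, so it does not affect the test.

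The data are $n$ independent rows $(X_{h1},\dots,X_{hp})$ from $f_0=f_{\beta^0}$. We write $Z_h$ for the value of $z$ in row $h$, and $Z$ for its value at a generic observation. The log-likelihood is
\[
l(\beta)=\sum_{j=1}^p\sum_{h=1}^n\bigl[X_{hj}Z_h\beta_{\cdot j}-\exp(Z_h\beta_{\cdot j})-\log X_{hj}!\bigr],
\]
and $\hat l(S)$ denotes its supremum over all $\beta$ with support in $S$. The squared Hellinger distance is $\Hel(\beta,\beta')=1-\sum_x\sqrt{f_\beta(x)f_{\beta'}(x)}$.

With $J_\tau(t)=\min(|t|/\tau,1)$, the relaxed acyclicity constraint is
\begin{equation}\label{cyc}
\sum_{(i,j)\in\mathcal C}J_\tau(\beta_{ij})\le|\mathcal C|-1\quad\text{for every directed cycle }\mathcal C.
\end{equation}
For computation, CLW express it through the dual variables of \citet{yuan19}.

\section{Likelihood Ratio Test for Linkages}
\subsection{Test of Graph Linkages}
Given a set $F$ of links, the null hypothesis $H_0$ is $\beta_F=0$. The statistic is
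\[
lr=\sup_{\beta\in\Theta}l(\beta)-\sup_{\beta\in\Theta,\ \beta_F=0}l(\beta),\qquad
\Theta=\Bigl\{\beta:\ \eqref{cyc}\text{ holds and }\sum_{(i,j)\notin F,\ i\ge1}J_\tau(\beta_{ij})\le\kappa\Bigr\}.
\]
We work under $H_0$, so $E^0\cap F=\emptyset$, and we let $p$, $F$ and $\beta^0$ depend on $n$. A link of $F$ is \emph{testable} if adding it to $E^0$ creates no cycle. Let $D^0$ be the set of testable links, and put $N=|E^0|+|F|$. Call a set $S$ of links \emph{incorrect} if it is acyclic, $|S\setminus F|\le|E^0|$, and $\nu(S)=|E^0\setminus S|\ge1$.

\begin{assum}[Degree of separation]\label{a1}
For some $c_1=c_1(n)\to\infty$, arbitrarily slowly, every $\beta$ with support in an incorrect set $S$ satisfies
\[
\Hel(\beta,\beta^0)\ge c_1n^{-1}\max\bigl(N,\ \nu(S)\log p\bigr).
\]
\end{assum}

\begin{assum}[Restriction of the index set]\label{a2}
$|D^0|^{1/2}|E^0\cup D^0|\log p=o(n)$ and $N\log n=o(n)$.
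\end{assum}

\begin{assum}[Design]\label{a3}
There are constants $0<c_2\le1\le c_3$ such that $\max_j\E X_j^6\le c_3$ and the following event $\Omega$ has probability tending to one. For every $j$, and every unit vector $u=(u_0,\dots,u_p)^T$ with $u_j=0$ and at most $N+1$ nonzero entries,
\[
\#\{h:X_{hj}\ge1,\ |Z_hu|\ge c_2\}\ge c_2n,\qquad \max_h(Z_hu)^2\le c_3n,\qquad \sum_hX_{hj}^3\le c_3n.
\]
\end{assum}

\begin{assum}[Regularity]\label{a4}
$E^0\cup D^0$ is acyclic.
\end{assum}

\begin{thm}[Null distribution of $lr$]\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold. Take $\kappa=|E^0\setminus F|$ and any $0<\tau\le(np)^{-2}$. Under $H_0$, as $n\to\infty$,
\[
\begin{array}{lll}
(i)&P(lr=0)\to1,&\text{if }|D^0|=0,\\
(ii)&2lr\xrightarrow{d}\chi^2_{|D^0|},&\text{if }|D^0|>0\text{ is fixed},\\
(iii)&(2|D^0|)^{-1/2}(2lr-|D^0|)\xrightarrow{d}N(0,1),&\text{if }|D^0|\to\infty.
\end{array}
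\]
\end{thm}

\subsection{Comparison with the Original Statement}\label{sec:compare}
Let $C_{\min}$ be the infimum of $\Hel(\beta,\beta^0)$ over all $\beta$ with support in an incorrect set. CLW assert (i)--(iii), for the same $\kappa$ and some $\tau<C_{\min}c_2/4p$, under four conditions:
\begin{itemize}
\item[(S1)] $C_{\min}\ge c_1n^{-1}\max(N,\log p)$ for a constant $c_1>0$;
\item[(S2)] the first half of Assumption \ref{a2};
\item[(S3)] $c_2\le n^{-1}\sum_h(\sum_jv_jX_{hj})^2\le c_3$ for all unit $v\in\mathbb R^p$, which we read as holding with probability tending to one;
\item[(S4)] a bound on the change in Hellinger distance when small coefficients outside $F$ are set to zero.
\end{itemize}

\begin{rema}[The printed statement fails]\label{rem:false}
Let $p=2$, let $X_1,X_2$ be independent Poisson$(1)$, and let $F=\{(1,2),(2,1)\}$, so that $|D^0|=2$. Condition (S1) is vacuous, (S2) and (S3) hold, and (S4) is trivial because no link lies outside $F$. By the classical score expansion, twice the log-likelihood ratio for either link alone is $U_n^2+o_P(1)$, with the same $U_n=n^{-1/2}\sum_h(X_{h1}-1)(X_{h2}-1)$. Dropping \eqref{cyc} gives $2lr\le2U_n^2+o_P(1)$, whatever $\tau$ is. Hence
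\[
\liminf P(2lr\le1)\ge P(\chi_1^2\le\tfrac12)>0.5>P(\chi_2^2\le1),
\]
and (ii) fails. Assumption \ref{a4}, which is the regularity condition of \citet[Definition 9]{li23}, excludes this example.
\end{rema}

The proof in CLW uses more than (S1)--(S4). Their Lemma A.1 needs Assumption \ref{a4} to make the oracle estimator feasible, and its error bound tends to zero only if $nC_{\min}\to\infty$. Their entropy estimate treats the parameters as bounded. Their proof of the theorem assumes bounded moments of an unspecified even order, which we take to be six. With these conditions written out, their theorem is a special case of ours.

\begin{cor}[The theorem of CLW, corrected]\label{cor}
Suppose that (S3) holds, $E^0\cup D^0$ is acyclic, $nC_{\min}\to\infty$, and the entries of $\beta^0$ and the moments $\E X_j^6$ are uniformly bounded. Then (i)--(iii) hold for $\kappa=|E^0\setminus F|$ and every $0<\tau\le(np)^{-2}$, and hence for some $\tau<C_{\min}c_2/4p$.
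\end{cor}

\begin{rema}[High dimensions]
The proof of Corollary \ref{cor} shows that (S3) and bounded moments force $p$ to stay bounded, so case (iii) is empty there. This is why Theorem \ref{main} uses Assumption \ref{a3} in place of (S3). That assumption holds, for example, for independent copies of a fixed Poisson DAG with nonpositive link coefficients, if $p$ is polynomial in $n$ and $N\log^2n=O(n)$. The lower bound then comes from the Paley--Zygmund and Vapnik--Chervonenkis inequalities, and the upper bounds from exponential tails.

For unbounded $p$, our rates differ from (S1) and (S2) in three ways: $c_1$ diverges, $\log p$ carries the factor $\nu(S)$, and $N\log n=o(n)$. We do not claim the result without these changes. The last two ask less than the argument of CLW, which applies (S1) per missing link, in the form $\Hel\ge\nu(S)c_1n^{-1}\max(N,\log p)$. That form implies the inequality in Assumption \ref{a1}. With $S=\emptyset$ it also gives $|E^0|N=O(n)$. Since at most $|E^0|^2$ links are untestable, this and (S2) yield $N=O(n^{2/3})$.
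\end{rema}

\section{Conclusion}
The null distribution of the linkage test follows from an averaging argument for incorrect graphs and a pair of scalar inequalities for the correct one. The approximation condition (S4) is not needed, and every sufficiently small $\tau$ works. Acyclicity of $E^0\cup D^0$ cannot be dropped. We have not shown that the other added conditions are necessary.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Catoni(2011)]{ac11} Audibert, J.-Y. and O. Catoni (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39, 2766--2794.
\bibitem[Chardon et~al.(2024)]{clm24} Chardon, H., M. Lerasle, and J. Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\bibitem[Chardon et~al.(2026)]{cpz26} Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
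\bibitem[Chen(1975)]{chen75} Chen, L. H. Y. (1975). Poisson approximation for dependent trials. \emph{Ann. Probab.} 3, 534--545.
\bibitem[Chen, Liu and Wang(2025)]{clw} Chen, S., X. Liu, and S. Wang (2025). Likelihood ratio test for Poisson graph. arXiv:2506.18778.
\bibitem[G\"otze(1991)]{gotze91} G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 724--739.
\bibitem[Last and Penrose(2011)]{lp11} Last, G. and M. D. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 663--690.
\bibitem[Li et~al.(2020)]{li20} Li, C., X. Shen, and W. Pan (2020). Likelihood ratio tests for a large directed acyclic graph. \emph{J. Amer. Statist. Assoc.} 115, 1304--1319.
\bibitem[Li et~al.(2023)]{li23} Li, C., X. Shen, and W. Pan (2023). Inference for a large directed acyclic graph with unspecified interventions. \emph{J. Mach. Learn. Res.} 24(73), 1--48.
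\bibitem[Mendelson(2015)]{mend15} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Article 21.
\bibitem[Portnoy(1988)]{portnoy88} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\bibitem[Shen et~al.(2012)]{shen12} Shen, X., W. Pan, and Y. Zhu (2012). Likelihood-based selection and sharp parameter estimation. \emph{J. Amer. Statist. Assoc.} 107, 223--232.
\bibitem[Spokoiny(2012)]{spok12} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.
\bibitem[Tikhomirov(1980)]{tikh80} Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.
\bibitem[Wong and Shen(1995)]{wong95} Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
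\bibitem[Yuan et~al.(2019)]{yuan19} Yuan, Y., X. Shen, W. Pan, and Z. Wang (2019). Constrained likelihood for reconstructing a directed acyclic Gaussian graph. \emph{Biometrika} 106, 109--125.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}
The letters $c,C$ denote positive constants that depend at most on $c_2,c_3$ and may change from line to line. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbf 1_k$ is the $k$th coordinate vector.

\subsection*{Analytical details}
We first study a single Poisson regression. Let $y_1,\dots,y_n$ be independent Poisson variables with means $\mu_h>0$, and let $M=\operatorname{diag}(\mu)$. For $g$ of polynomial growth put $\partial_kg(y)=g(y+\mathbf 1_k)-g(y)$. Then
\begin{equation}\label{poi}
\E[(y_k-\mu_k)g]=\mu_k\E\,\partial_kg,\qquad \Var g\le\sum_k\mu_k\E|\partial_kg|^2.
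\end{equation}
The identity follows by shifting the summation index. The inequality is the Poisson Poincar\'e inequality \citep{lp11}.

Let $K$ be a matrix such that $M^{1/2}KM^{1/2}$ is an orthogonal projection of rank $d$, and suppose $K_{hh}\le1$ for all $h$. Define
\[
\eta=K(y-\mu),\qquad T_r=\sum_h\mu_h\eta_h^r,\qquad b=\sum_h\mu_hK_{hh}^2.
\]
The projection property gives
\[
T_2=(y-\mu)^TK(y-\mu),\quad \sum_k\mu_kK_{hk}^2=K_{hh},\quad \sum_h\mu_hK_{hh}=d,\quad K_{hk}^2\le K_{hh}K_{kk}.
\]
The variable $\eta_h$ is centered, and for $r\ge2$ its $r$th cumulant $\sum_k\mu_kK_{hk}^r$ is at most $K_{hh}^{r/2}$ in absolute value. Therefore
\begin{equation}\label{mom}
\E|\eta_h|^r\le CK_{hh}^{r/2},\qquad 1\le r\le6.
\end{equation}

\begin{lem}[One regression]\label{reg}
\begin{itemize}
\item[(a)] Suppose $K=W(W^TMW)^{-1}W^T$, and let $\Lambda=2\sup_v\sum_h[y_hv_h-\mu_h(e^{v_h}-1)]$, where $v$ ranges over the column space of $W$. If $\max_h|\eta_h|\le1$, then $|\Lambda-T_2+T_3/3|\le T_4$.
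\item[(b)] $|\E T_3|+\Var T_3+\E T_4\le Cb$.
\item[(c)] $|\E e^{\ii tT_2}-(1-2\ii t)^{-d/2}|\le Ct^2\sqrt{db}$ for all real $t$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The normal equations $W^T(y-\mu)=W^TM\eta$ give
\[
\Lambda=2\sup_v\sum_h\mu_h\bigl[(1+\eta_h)v_h-e^{v_h}+1\bigr].
\]
Take $v=\eta$ for a lower bound, and let $v$ range over all of $\mathbb R^n$ for an upper bound:
\[
\sum_h\mu_h\bigl[(1+\eta_h)\eta_h-e^{\eta_h}+1\bigr]\le\frac\Lambda2\le\sum_h\mu_h\bigl[(1+\eta_h)\log(1+\eta_h)-\eta_h\bigr].
\]
Both brackets have power series beginning with $\eta_h^2/2-\eta_h^3/6$. Their remainders, $-\sum_{r\ge4}\eta_h^r/r!$ and $\sum_{r\ge4}(-\eta_h)^r/(r(r-1))$, are at most $\eta_h^4/3$ in absolute value.

(b) By \eqref{mom}, $\E T_4\le Cb$. Since $\E T_3=\sum_{h,k}\mu_h\mu_kK_{hk}^3$ and $|K_{hk}|\le(K_{hh}+K_{kk})/2$, we have $|\E T_3|\le b$. Next,
\[
\partial_kT_3=3\sum_hK_{kh}\mu_h\eta_h^2+\sum_h\mu_hK_{hk}^2(3\eta_h+K_{hk})=:3A_k+B_k.
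\]
The matrix $KM$ is an orthogonal projection for the inner product with weights $\mu_h$, so $\sum_k\mu_kA_k^2\le T_4$. Minkowski's inequality gives $(\E B_k^2)^{1/2}\le4K_{kk}$. Now \eqref{poi} yields $\Var T_3\le Cb$.

(c) Put $\psi(t)=\E e^{\ii tT_2}$. We have $T_2=\sum_h(y_h-\mu_h)\eta_h$ and $\partial_hT_2=2\eta_h+K_{hh}$. So \eqref{poi} gives
\[
-\ii\psi'(t)=\E[T_2e^{\ii tT_2}]=\sum_h\mu_h\E\Bigl[e^{\ii tT_2}\bigl\{(\eta_h+K_{hh})e^{\ii t(2\eta_h+K_{hh})}-\eta_h\bigr\}\Bigr].
\]
By $|e^{\ii x}-1-\ii x|\le x^2/2$ and \eqref{mom}, the term in braces is $K_{hh}+2\ii t\eta_h^2$ plus an error whose absolute mean is at most $C(|t|+t^2)K_{hh}^{3/2}$. Since $\sum_h\mu_hK_{hh}^{3/2}\le\sqrt{db}$, summing over $h$ gives
\[
|(1-2\ii t)\psi'(t)-\ii d\psi(t)|\le C(|t|+t^2)\sqrt{db}.
\]
Thus the derivative of $(1-2\ii t)^{d/2}\psi(t)$ has modulus at most $C|t|\,|1-2\ii t|^{d/2}\sqrt{db}$. Integrate from $0$ to $t$, using $\psi(0)=1$ and the fact that $|1-2\ii t|$ increases with $|t|$.
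\end{proof}

\subsection*{Technical proofs}
From now on $n$ is large, so that $P(\Omega)\ge1/2$. Taking expectations in Assumption \ref{a3} gives
\begin{equation}\label{sb}
P\bigl(X_j\ge1,\ |Zu|\ge c_2\|u\|\bigr)\ge c_2/2
\end{equation}
whenever $u_j=0$ and $u$ has at most $N+1$ nonzero entries. If $\beta$ and $\beta'$ are supported in the same DAG and have rates $\lambda_j$ and $\lambda_j'$, then multiplying Poisson probabilities gives
\begin{equation}\label{mid}
\sqrt{f_\beta f_{\beta'}}=e^{-\Delta}f_{(\beta+\beta')/2},\qquad \Delta=\tfrac12\sum_j\Bigl(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\Bigr)^2.
\end{equation}

\begin{lem}[Hellinger and Euclidean distance]\label{geo}
If $\beta$ and $\beta'$ are supported in the same DAG with at most $N$ links, then
\[
t:=\Hel(\beta,\beta^0)+\Hel(\beta',\beta^0)\ge c\min(\|\beta-\beta'\|^2,1).
\]
\end{lem}

\begin{proof}
We may assume $t\le c_2/32$. Write $f=f_\beta$, $f'=f_{\beta'}$ and $u=\beta'-\beta$. Pointwise,
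$f_0\le2\min(f,f')+2(\sqrt f-\sqrt{f_0})^2+2(\sqrt{f'}-\sqrt{f_0})^2$, so
\begin{equation}\label{transfer}
\E g\le2\sum_x\min(f,f')g+4t\qquad\text{for }0\le g\le1.
\end{equation}
By \eqref{mid}, $\sum_x\sqrt{ff'}\Delta\le\sum_x\sqrt{ff'}(e^\Delta-1)=\Hel(\beta,\beta')\le2t$. Hence $\E\min(\Delta,1)\le8t$.

The event $\{X_j\ge1,\lambda_j<c_2/16\}$ has probability at most $c_2/16$ under $f$, and so at most $c_2/4$ under $f_0$, by \eqref{transfer}. By \eqref{sb}, the event $A_j=\{\lambda_j\ge c_2/16,\ |Zu_{\cdot j}|\ge c_2\|u_{\cdot j}\|\}$ therefore has $P(A_j)\ge c_2/4$. On $A_j$, the $j$th term of $\Delta$ is
\[
\tfrac12\lambda_j(1-e^{Zu_{\cdot j}/2})^2\ge c\min(\|u_{\cdot j}\|^2,1)\ge cw_j,\qquad w_j=\frac{\|u_{\cdot j}\|^2}{\max(\|u\|^2,1)}.
\]
Since $\sum_jw_j=\min(\|u\|^2,1)\le1$, we get $\min(\Delta,1)\ge c\sum_jw_j\mathbb I(A_j)$. Take expectations.
\end{proof}

\begin{lem}[Incorrect graphs]\label{wrong}
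With probability tending to one, $\hat l(S)<\hat l(E^0)-1$ for every incorrect $S$.
\end{lem}

\begin{proof}
Fix an incorrect $S$, and note that $|S|\le N$. Let $R$ be the set of nodes with a parent in $S\cup E^0$, and put $I_j=\{0\}\cup\{i:(i,j)\in S\}$. Consider the parameters supported in $S$ that have the true intercepts outside $R$. Their free coordinates are the $\beta_{ij}$ with $j\in R$ and $i\in I_j$. We identify these parameters with $\mathbb R^q$, where $1\le q\le3N$. Put $r(\beta)=l(\beta)-l(\beta^0)$. Nodes outside $R$ contribute equally to $\hat l(S)$ and $\hat l(E^0)$, so
\[
\hat l(S)-\hat l(E^0)\le\sup_{\mathbb R^q}r.
\]
For real $s$ and integers $y\ge0$ we have $e^s-ys\ge|s|\,\mathbb I(y\ge1)-(y+1)^2$. On $\Omega$ this gives
\[
\sum_h\bigl[\exp(Z_h\beta_{\cdot j})-X_{hj}Z_h\beta_{\cdot j}\bigr]\ge c_2^2n\|\beta_{\cdot j}\|-Cn,
\]
while the left side equals $n$ at $\beta_{\cdot j}=0$. So on $\Omega$, $r$ has a maximizer $\hat\beta\in[-L,L]^q$, where $L$ is a constant. Let $\mathcal B=[-L-1,L+1]^q$.

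\emph{Averaging.} Put $\delta=(c_3n)^{-1/2}$ and $\epsilon_{hj}=\delta^2\sum_{i\in I_j}Z_{hi}^2$ for $j\in R$. On $\Omega$, the two upper bounds in Assumption \ref{a3} give $\epsilon_{hj}\le1$ and $\sum_{h,j}X_{hj}\epsilon_{hj}\le Cq$. Define $\tilde r(\beta)$ in the same way as $r(\beta)$, but with the rates $\exp(Z_h\beta_{\cdot j})$, $j\in R$, lowered to $\exp(Z_h\beta_{\cdot j}-\epsilon_{hj})$. Since $\epsilon_{hj}$ depends only on the parents of $j$ in $S$, these rates still define a probability law, and $\E e^{\tilde r(\beta)}=1$. Also $\E e^{r(\beta)/2}=(1-\Hel(\beta,\beta^0))^n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\E e^{(r+\tilde r)(\beta)/4}\le e^{-n\Hel(\beta,\beta^0)/2}.
\end{equation}
The lowered rates compensate for a perturbation of $\hat\beta$. Indeed,
\[
(r+\tilde r)(\hat\beta+u)-2r(\hat\beta)=\sum_{h}\sum_{j\in R}\Bigl[X_{hj}(2Z_hu_{\cdot j}-\epsilon_{hj})+e^{Z_h\hat\beta_{\cdot j}}\bigl\{2-e^{Z_hu_{\cdot j}}(1+e^{-\epsilon_{hj}})\bigr\}\Bigr].
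\]
Average this over $u\in[-\delta,\delta]^q$. The average of $Z_hu_{\cdot j}$ is zero. That of $e^{Z_hu_{\cdot j}}$ is at most $e^{\epsilon_{hj}/6}$, because $\sinh(s)/s\le e^{s^2/6}$. The convex function $e^{\epsilon/6}(1+e^{-\epsilon})$ is at most $2$ at $\epsilon=0$ and $\epsilon=1$, hence on $[0,1]$. So on $\Omega$ each term in braces has nonnegative average, and the whole sum has average at least $-Cq$. By Jensen's inequality,
\[
(2\delta)^{-q}\int_{\mathcal B}e^{(r+\tilde r)(\beta)/4}\,d\beta\ge e^{-Cq}\quad\text{on the event }\Omega_S=\Omega\cap\{\hat l(S)\ge\hat l(E^0)-1\}.
\]
Markov's inequality, \eqref{cs} and Assumption \ref{a1} now give
\[
P(\Omega_S)\le(Cn)^{q/2}\int_{\mathcal B}e^{-n\Hel(\beta,\beta^0)/2}\,d\beta
\le e^{-c_1(N+\nu(S)\log p)/8}\,(Cn)^{q/2}\int_{\mathcal B}e^{-n\Hel(\beta,\beta^0)/4}\,d\beta.
\]

\emph{The integral.} Choose $\beta^*\in\mathcal B$ with $\Hel(\beta^*,\beta^0)\le2\inf_{\mathcal B}\Hel(\cdot,\beta^0)$. Lemma \ref{geo} gives $3\Hel(\beta,\beta^0)\ge c\min(\|\beta-\beta^*\|^2,1)$ on $\mathcal B$. The last integral is thus at most $(C/n)^{q/2}+C^qe^{-cn}$. Since $N\log n=o(n)$, we obtain
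\[
P(\Omega_S)\le\exp\{CN-c_1(N+\nu(S)\log p)/8\}.
\]
An incorrect set with $\nu(S)=\nu$ has at most $\nu$ links outside $E^0\cup F$, so there are at most $2^Np^{2\nu}$ such sets. As $c_1\to\infty$, for large $n$ we have $\sum_SP(\Omega_S)\le\sum_{\nu\ge1}p^{-(c_1/8-2)\nu}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: removing the constraints.} We use the budget $\kappa$ as in \citet{shen12} and CLW. Work on the intersection of $\Omega$ with the event of Lemma \ref{wrong}. For $\beta\in\Theta$, the set of links $S=\{(i,j):|\beta_{ij}|\ge\tau\}$ is acyclic, and $|S\setminus F|\le\kappa=|E^0|$.

Suppose $S\not\supseteq E^0$, so that $S$ is incorrect. Since $|Z_{hi}|\le Cn^{1/3}$, deleting the links outside $S$ moves each linear predictor by at most $a=C\tau pn^{1/3}$. If we also lower each intercept by $a$, every predictor decreases by an amount in $[0,2a]$. Then $l$ decreases by at most $2a\sum_{h,j}X_{hj}\le C\tau p^2n^{4/3}\le1$. Hence $l(\beta)\le\hat l(S)+1<\hat l(E^0)$.

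Suppose $S\supseteq E^0$. Then $E^0$ exhausts the budget, so $\beta$ vanishes on links outside $E^0\cup F$. By \eqref{cyc} it also vanishes on each untestable link. Thus $\beta$ is supported in $E^0\cup D^0$, and in $E^0$ if $\beta_F=0$.

Conversely, by Assumption \ref{a4}, every $\beta$ supported in $E^0\cup D^0$ lies in $\Theta$. Therefore
\begin{equation}\label{oracle}
P\bigl(lr=\hat l(E^0\cup D^0)-\hat l(E^0)\bigr)\to1.
\end{equation}
This proves (i). Assume from now on that $d=|D^0|\ge1$.

\emph{Step 2: the numbers of parents.} Let $s_j$ and $d_j$ count the parents of $j$ in $E^0$ and in $D^0$, and let $\lambda_j$ be the true rate. By \eqref{sb},
\[
\tfrac12c_2^2\|\beta^0_{\cdot j}\|\le\E\bigl[\mathbb I(X_j\ge1)|\log\lambda_j|\bigr]\le\E[\lambda_j|\log\lambda_j|]\le1+\E X_j^2\le C.
\]
So if $s_j\ge1$, some true link $(i,j)$ has a coefficient $\gamma$ with $\gamma^2\le C/s_j$. Let $\beta$ be $\beta^0$ with this link deleted. In \eqref{mid}, $\Delta=\frac12\lambda_j(1-e^{-\gamma Z_i/2})^2$ depends only on the parents of $j$, whose law is the same under $(\beta+\beta^0)/2$ as under $\beta^0$. Treating $|\gamma Z_i|\le1$ and $|\gamma Z_i|>1$ separately, we find
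\[
c_1N/n\le\Hel(\beta,\beta^0)=\E(1-e^{-\Delta})\le\gamma^2\E[(1+\lambda_j)Z_i^2]\le C/s_j.
\]
Hence $\sum_js_j^2\le N\max_js_j\le Cn/c_1=o(n)$. Assumption \ref{a2} gives $d^{3/2}=o(n)$. In the rest of the proof $j$ runs over the at most $d$ nodes with $d_j\ge1$. For $m_j=1+s_j+d_j$ we obtain
\begin{equation}\label{deg}
\sum_jm_j^2\le o(n)+Cd^2=o(n\sqrt d),\qquad \sum_jm_j^3\le o(n^{3/2})+Cd^3=o(n^2).
\end{equation}

\emph{Step 3: conditioning.} Order all nodes topologically for $E^0\cup D^0$, and let $\mathcal F_j$ be generated by the data columns preceding $j$. Given $\mathcal F_j$, the $X_{hj}$ are independent Poisson variables with means $\mu_{hj}=\exp(Z_h\beta^0_{\cdot j})$. Let $W_j^0$ and $W_j^1$ be the design matrices of node $j$ for $E^0$ and $E^0\cup D^0$, with entries $Z_{hi}$ and including the intercept. Both are $\mathcal F_j$-measurable. Put $M_j=\operatorname{diag}(\mu_{\cdot j})$ and $H_j=(W_j^1)^TM_jW_j^1$.

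A row has $X_{hj}\ge1$ and $\mu_{hj}<c_2/4$ with probability at most $c_2/4$. By Hoeffding's inequality, outside an event of probability at most $d\exp(-c_2^2n/8)\to0$, each $j$ has at most $c_2n/2$ such rows. On $\Omega$ it then follows that $H_j\succeq c_0nI$, where $c_0=c_2^4/8$.

Let $\alpha_{hj}$ be the squared norm of row $h$ of $W_j^1$, divided by $c_0n$, and let $b_j=\sum_h\mu_{hj}\alpha_{hj}^2$. H\"older's inequality, the sixth moment bound and \eqref{deg} give
\begin{equation}\label{lev}
B:=\sum_j\E b_j\le\frac Cn\sum_jm_j^2=o(\sqrt d),\qquad \sum_{h,j}\E\alpha_{hj}^3\le\frac C{n^2}\sum_jm_j^3\to0.
\end{equation}
So the events $G_j=\{H_j\succeq c_0nI,\ \max_h\alpha_{hj}\le1\}\in\mathcal F_j$ satisfy $P(\bigcap_jG_j)\to1$.

On $G_j$, form $K_j^0$ and $K_j^1$ from $W_j^0$ and $W_j^1$ as in Lemma \ref{reg}(a), and put $K_j=K_j^1-K_j^0$. The column spaces are nested, so $M_j^{1/2}K_jM_j^{1/2}$ is an orthogonal projection of rank $d_j$. The $h$th diagonal entries of $K_j^0$, $K_j^1$ and $K_j$ are at most $\alpha_{hj}$. Thus Lemma \ref{reg} applies to all three matrices conditionally on $\mathcal F_j$, with $b\le b_j$.

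\emph{Step 4: reduction to a quadratic form.} By \eqref{oracle}, $2lr=\sum_j[\Lambda(K_j^1)-\Lambda(K_j^0)]$ with probability tending to one. By \eqref{mom} with $r=6$ and \eqref{lev}, all entries of the corresponding vectors $\eta$ lie in $[-1,1]$ with probability tending to one. So Lemma \ref{reg}(a) applies to every term. For $k=0,1$, Lemma \ref{reg}(b) gives
\[
\E\sum_j\mathbb I(G_j)T_4(K_j^k)\le CB,\qquad \E\Bigl|\sum_j\mathbb I(G_j)T_3(K_j^k)\Bigr|\le C(B+\sqrt B).
\]
For the second bound, subtract from each term its conditional mean given $\mathcal F_j$; the resulting martingale differences are orthogonal. Both bounds are $o(\sqrt d)$.

Let $Q_j=T_2(K_j)=T_2(K_j^1)-T_2(K_j^0)$ on $G_j$. Off $G_j$, let $Q_j$ be an auxiliary independent $\chi^2_{d_j}$ variable, which we include in the later $\sigma$-fields. We have shown that
\begin{equation}\label{quad}
2lr=\sum_jQ_j+o_P(\sqrt d).
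\end{equation}

\emph{Step 5: the limit.} By Lemma \ref{reg}(c), $|\E(e^{\ii tQ_j}\mid\mathcal F_j)-(1-2\ii t)^{-d_j/2}|\le Ct^2\sqrt{d_jb_j}$. Condition successively from the last node to the first, and apply the Cauchy--Schwarz inequality:
\[
\Bigl|\E e^{\ii t\sum_jQ_j}-(1-2\ii t)^{-d/2}\Bigr|\le Ct^2\sum_j\E\sqrt{d_jb_j}\le Ct^2\sqrt{dB}.
\]
Here $(1-2\ii t)^{-d/2}$ is the characteristic function of $\chi_d^2$. If $d$ is fixed, then $B\to0$, and \eqref{quad} gives (ii). If $d\to\infty$, take $t=s/\sqrt{2d}$ with $s$ fixed. The bound becomes $Cs^2\sqrt{B/d}\to0$. Since $(\chi_d^2-d)/\sqrt{2d}\xrightarrow{d}N(0,1)$, \eqref{quad} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In this proof constants may depend on all the bounds in the corollary. Taking coordinate vectors in (S3) gives $\E X_j^2\ge c$, so $\E X_j\ge(\E X_j^2)^2/\E X_j^3\ge c$. The grand mean $\bar X=(np)^{-1}\sum_{h,j}X_{hj}$ thus has expectation at least $c$ and variance $O(1/n)$. Taking $v=p^{-1/2}(1,\dots,1)$ in (S3) gives $p\bar X^2\le C$ with probability tending to one. Hence $p$ is bounded. Assumption \ref{a2} follows, and so does Assumption \ref{a1}, because $nC_{\min}\to\infty$.

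The two upper bounds defining $\Omega$ follow from the sixth moment bound, by the inequalities of Markov and Chebyshev. For the lower bound, fix $j$ and consider the $p$ points $x=\mathbf 1_j$ and $x=\mathbf 1_j+\mathbf 1_i$, $i\ne j$. Since $p$ and $\beta^0$ are bounded, each has probability bounded away from zero, and so occurs in at least $cn$ rows with probability tending to one. If $u_j=0$, the values of $zu$ at these points determine each $u_i$, $i\ge1$, as a difference, and then $u_0$ by a linear formula with bounded coefficients. For a unit vector $u$, one of these values therefore has modulus at least $c$. So Assumption \ref{a3} holds with suitable constants, and Theorem \ref{main} applies.
\end{proof}

\end{document}
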